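\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\uy}{\underline y}
\newcommand{\oy}{\overline y}
\newcommand{\us}{\underline s}
\newcommand{\St}{\mathsf S}
\newcommand{\cF}{\mathcal F}
\newcommand{\be}{\mathbf e}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title[Exceptional spreads and real analyticity]{Exceptional spreads and real analyticity in optimal investment and consumption with transaction costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Davis--Norman model with power or logarithmic utility. We assume that the Merton proportion exceeds one and that the spread is large enough for the all-stock position to lie inside the no-trade region. Choi, S\^irbu and \v Zitkovi\'c observed that the solution can be real-analytic at that position for at most one value of the spread. We ask whether this exceptional spread ever exists, and show that it does. For fixed drift, volatility $\sigma$ and risk aversion $R$, the impatience rates that admit one form an infinite discrete set, asymptotic to an explicit arithmetic progression with step $R\sigma^2$. Along this set the buying boundary tends to the proportion $0.2178\ldots$, whatever the other parameters. In all remaining cases the value function is Gevrey of order exactly two at the all-stock position.
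\end{abstract}
\maketitle

\section{Introduction}
Since the work of Davis and Norman \cite{DN} and Shreve and Soner \cite{SS}, it has been known that an investor who pays proportional transaction costs does not trade while her position stays in a certain wedge. Inside the wedge, the value function solves an ordinary differential equation with analytic coefficients. This equation is regular except on one ray, that of the positions with no cash. An investor who likes leverage, and faces a large enough spread, crosses the ray without trading: she spends her cash and starts to borrow. This paper concerns the regularity of her value function there.

\subsection{Existing work}
Choi, S\^irbu and \v Zitkovi\'c \cite{CSZ} reduce the problem to a first-order free-boundary problem in which the ray becomes a singular point. They prove that the solution is $C^2$ through this point, and note that its part beyond the point does not depend on the spread. Consequently, at most one spread can make the solution real-analytic \cite[Remark 6.10]{CSZ}. They do not decide whether there is such a spread. Hobson, Tse and Zhu \cite{HTZ} and Herdegen, Hobson and Tse \cite{HHT} give simpler treatments of the passage through the singular point, and we use their coordinate, the shadow proportion of wealth. We know of no work that returns to the exceptional spread.

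The convergent small-cost expansions of \cite{GMS,Choi14} concern wedges that avoid the ray. The recent results of Chen and Qian \cite{CQ} concern regularity across free boundaries, under uniform ellipticity. A similar singular equation occurs in optimal liquidation. For it, Brunovsk\'y, \v Cern\'y and Winkler \cite{BCW} prove that the formal solution diverges for a range of parameters, and conjecture that it always does.

In the language of dynamical systems, the singular point is a saddle-node, and a necessary condition for analyticity is that its center manifold be analytic. By the theory of Martinet and Ramis \cite{MR}, this holds exactly when a certain Stokes constant vanishes. Kristiansen \cite{Kri} obtains the growth of the Taylor coefficients and treats a family of Riccati equations. The general theory does not say whether the constant has zeros in a given nonlinear family. Nor does it say whether an analytic center manifold, when there is one, solves a control problem.

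\subsection{Our contributions}
We work with a Merton proportion above one and with the ray inside the no-trade region.

\medskip\noindent\emph{The exact regularity.}
At the ray, the value function is either real-analytic or Gevrey of order two and of no lower order. Its Taylor series converges exactly when the impatience rate $\delta$ is a zero of an entire function $\St$. This part applies classical saddle-node theory, of which we include the short proofs we need.

\medskip\noindent\emph{The exceptional spread exists.}
This is the main result. The function $\St$ has infinitely many real zeros, and we locate the large ones up to $o(1)$. At every second one there is a spread for which the value function is analytic in the whole open no-trade region. At the large zeros in between, the Taylor series converges, but there is no spread for which it represents the value function on both sides of the ray. We also find the asymptotic size of the exceptional spread and the limit of its no-trade region.

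\medskip
The proof uses matching near a complex turning point, in the manner of Kruskal and Segur \cite{KrS}. Its uniform estimates are of the kind used for confluent singularities in \cite{RT,Kli}. A related parity effect, for the weak-stable manifold of a node born in a saddle-node bifurcation, was found by Kristiansen and Szmolyan \cite{KS}. In such arguments one must know that the Stokes constant of a limiting equation is nonzero. Here its sign can be determined for every level of risk aversion.

\subsection{The organization of the paper}
Section 2 contains the model and the two theorems. Section 3 reduces them to statements about one first-order equation, and Section 4 proves the first theorem. The ideas behind the second are explained in Section 5, and its proof is in Section 6.

\section{The Problem and the Main Results}

\subsection{The market and the investor}
The bond pays no interest, and the stock follows $dS_t=S_t(\mu\,dt+\sigma\,dB_t)$, with $S_0=1$ and $\mu,\sigma>0$. Shares are bought at $(1+\overline\lambda)S_t$ and sold at $(1-\underline\lambda)S_t$, where $\overline\lambda>0$ and $\underline\lambda\in(0,1)$. We call
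\[
\Lambda=\log\frac{1+\overline\lambda}{1-\underline\lambda}
\]
the \textbf{spread}. Let $p<1$, and let $U(c)=c^p/p$, or $U(c)=\log c$ if $p=0$. For an initial position of $\eta_B$ bonds and $\eta_S$ shares, the value function is
\[
u(\eta_B,\eta_S)=\sup\mathbb E\Big[\int_0^\infty e^{-\delta t}U(c_t)\,dt\Big].
\]
The supremum is over self-financing strategies whose liquidation value stays nonnegative, as in \cite[Section 2]{CSZ}. We write
\[
R=1-p,\qquad q=\frac pR,\qquad \pi_M=\frac{\mu}{R\sigma^2},\qquad M(y)=\mu y-\tfrac12R\sigma^2y^2 .
\]
The \textbf{Merton proportion} $\pi_M$ is the maximizer of $M$. Throughout, we assume that
\begin{equation}\label{standing}
\pi_M>1\qquad\text{and}\qquad \delta>\delta_*:=\max\{0,\,pM(1)\}.
\end{equation}
Without the first condition the ray $\{\eta_B=0,\ \eta_S>0\}$ is never interior to the no-trade region. For $0<\delta\le\delta_*$ the value is infinite at every spread \cite[Theorem 2.6]{CSZ}.

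Under \eqref{standing} there is a number $\Lambda_c=\Lambda_c(\mu,\sigma,p,\delta)\in(0,\infty)$ with the following property: the problem is well posed, with the ray interior to the no-trade region, if and only if $\Lambda>\Lambda_c$ (see Proposition \ref{known}).

\subsection{The main results}
By homogeneity, the regularity of $u$ near the ray is that of
\[
v(\eta)=u(\eta,1)
\]
near $\eta=0$. For $\nu\ge1$, a smooth function is in the \textbf{Gevrey class} $G^\nu$ near a point if, on some neighborhood and for some $C$, its $k$-th derivative is bounded by $C^{k+1}(k!)^\nu$ for all $k$. Thus $G^1$ means real-analytic.

We call a spread $\Lambda>\Lambda_c$ \textbf{exceptional} if $v$ is real-analytic near $0$. By Lemma \ref{transfer}, this is the same as analyticity of $u$ in the whole open no-trade region.

\begin{theorem}\label{thm1}
Fix $\mu,\sigma,p$ with $\pi_M>1$. There is an entire function $\St$ such that the following statements hold for every $\delta>\delta_*$.
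\begin{enumerate}
\item For every $\Lambda>\Lambda_c$, the function $v$ is in $G^2$ near $0$. Unless $\Lambda$ is exceptional, it is in no class $G^\nu$ with $\nu<2$.
\item For every $\Lambda>\Lambda_c$, the Taylor series of $v$ at $0$ has a positive radius of convergence if and only if $\St(\delta)=0$.
\item There is at most one exceptional spread, and there is none if $\St(\delta)\neq0$.
\end{enumerate}
\end{theorem}

Let $y_0=0.2178\ldots$ be the solution in $(0,1)$ of
\[
\log\frac{1-y_0}{y_0}=\frac1{1-y_0}.
\]

\begin{theorem}\label{thm2}
Fix $\mu,\sigma,p$ with $\pi_M>1$. There is an integer $j_0$ such that the following statements hold.
\begin{enumerate}
\item Apart from finitely many, the zeros of $\St$ in $(\delta_*,\infty)$ form a sequence $(\delta_j)_{j\ge j_0}$ with
\begin{equation}\label{quant}
\delta_j=R\Big[\frac{\sigma^2}{2}\Big(j+1+\frac{3R}{2}\Big)-2\mu\Big]+o(1),\qquad j\to\infty .
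\end{equation}
\item For $\delta=\delta_j$, $j\ge j_0$, an exceptional spread $\Lambda_j$ exists if and only if $j$ is even.
\item For even $j$, let $\uy_j$ and $\oy_j$ be the proportions of wealth in the stock at which the investor with parameters $(\delta_j,\Lambda_j)$ buys and sells. The stock is valued at the ask and at the bid price, respectively. As $j\to\infty$,
\[
\uy_j\to y_0,\qquad \oy_j\to\pi_M,\qquad
\delta_j\Lambda_j\to R^2\sigma^2\Big(\pi_M\log\frac{\pi_M}{y_0}-\pi_M+y_0\Big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem \ref{thm2} is asymptotic in $\delta$. It gives no bound on $j_0$ and no rate in \eqref{quant}, and it does not say which of the finitely many remaining zeros admit an exceptional spread. For every $\delta$, the number $\St(\delta)$ is given by the limit \eqref{Sformula}.
\end{remark}

\section{A reduction to a singular first-order equation}

\subsection{The free-boundary problem}
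The next proposition collects all that we use about the control problem. Put
\[
\phi(w)=\frac{w}{1+w}.
\]

\begin{proposition}[\cite{CSZ}; see also \cite{HTZ,HHT}]\label{known}
Assume \eqref{standing}.
\begin{enumerate}
\item If the problem is well posed, there are $0<\uy<\oy$, a nondecreasing $r\in C^1[\uy,\oy]$ and a continuous $\psi:[\uy,\oy]\to(-1,\infty)$ such that $\kappa:=(\delta-pr)/R$ is positive and
\begin{gather}
r=M+\tfrac12\sigma^2y(1-y)\psi,\qquad (1-y)\,r'=-\kappa\,\phi(\psi),\label{fbp}\\
\psi(\uy)=\psi(\oy)=0,\qquad \Lambda=\int_{\uy}^{\oy}\frac{r'(y)}{y\,\kappa(y)}\,dy.\label{bc}
\end{gather}
\item Put
\[
f(y)=\log(1-\underline\lambda)+\int_y^{\oy}\frac{r'(t)}{t\,\kappa(t)}\,dt,\qquad \eta(y)=e^{f(y)}\,\frac{1-y}{y}.
\]
The no-trade region consists of the rays through the points $(\eta(y),1)$, $y\in[\uy,\oy]$. For each $y$ we have $v\le\hat v(\cdot\,;y)$, with equality at $\eta(y)$, where
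\[
\hat v(\eta;y)=
\begin{cases}
\frac1p\,(\eta+e^{f(y)})^p\,\kappa(y)^{-R},&p\ne0,\\[2pt]
\frac1\delta\big(\log(\delta(\eta+e^{f(y)}))-1+r(y)/\delta\big),&p=0.
\end{cases}
\]
\item There is $\Lambda_c\in(0,\infty)$ such that the problem is well posed with $\uy<1<\oy$ if and only if $\Lambda>\Lambda_c$. The map $\Lambda\mapsto\uy$ is a bijection of $(\Lambda_c,\infty)$ onto $(0,1)$.
\end{enumerate}
\end{proposition}

Parts (1) and (2) restate Theorem 2.8, Lemma 4.4 and Proposition 4.5 of \cite{CSZ}; the function $\hat v$ is the value in the shadow market. Part (3) is contained in Propositions 6.9 and 6.13 and Remark 6.15 there. For $p\le0$, see \cite[Section 5.2]{CSZ} and \cite{Choi12}.

For the reader's convenience, here is the translation from the unknown $g(x)$ of \cite{CSZ}, which solves $g'=P/Q$ with the polynomials $P,Q$ of \cite[Section 5]{CSZ}. If $p=0$, then $y=x$ and $r=\delta g$. If $p\ne0$, then $y=x/(qg)$ and $\kappa=1/|g|$. In both cases, substitution of the first identity in \eqref{fbp} gives
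\[
\frac PQ=\frac{-R\psi}{R(1-y)+(R-y)\psi}.
\]
For $p\neq0$ we also have $dy/dx=(1-qyg')/(qg)$. The equation $g'=P/Q$ then turns into the second identity in \eqref{fbp}. Up to a constant factor in $\kappa$, the resulting equation for $\kappa(y)$ is (2.8)--(2.9) of \cite{HTZ}.

\subsection{The equation for $\psi$}
We move the singular point $y=1$ to infinity by setting $s=1/(1-y)$, and we keep the letter $\psi$ for the function of $s$. Define the positive constants
\[
m=2R(\pi_M-1),\qquad N=\frac{2(\delta-pM(1))}{R\sigma^2}.
\]
Then
\[
\frac{2M'}{\sigma^2}=m+\frac{2R}{s},\qquad
\frac{2\kappa}{\sigma^2}=N+q\Big(\frac{m-\psi}{s}+\frac{R+\psi}{s^2}\Big).
\]
Differentiating the first identity in \eqref{fbp} and using the second, we get
\begin{equation}\label{E}
\Big(1-\frac1s\Big)\frac{d\psi}{ds}=-N\phi(\psi)-\frac{H_1(\psi)}{s}-\frac{H_2(\psi)}{s^2},
\end{equation}
where
\[
H_1(w)=(m-w)(1+q\phi(w)),\qquad H_2(w)=(R+w)(2+q\phi(w)).
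\]
The impatience rate enters only through $N$. Two combinations of coefficients will recur:
\begin{equation}\label{ag}
a:=2H_1(0)+H_1'(0)=(2+q)m-1,\qquad 2\gamma:=2H_2(0)+H_2'(0)=3(1+R).
\end{equation}

For $\Lambda>\Lambda_c$, denote the function of Proposition \ref{known} by $\psi_\Lambda$. It solves \eqref{E} on a negative half-line and on $[\us,\infty)$, where $\us=1/(1-\uy)>1$. It vanishes at $\us$. It tends to $0$ as $s\to\pm\infty$, by \eqref{fbp} at $y=1$.

\begin{lemma}\label{transfer}
Let $\Lambda>\Lambda_c$. Off the ray $\eta_B=0$, the function $u$ is analytic in the open no-trade region. For $\nu\ge1$, we have $v\in G^\nu$ near $0$ if and only if $\psi_\Lambda\in G^\nu$ near $y=1$. When they are smooth, the Taylor series of one converges if and only if that of the other does.
\end{lemma}

\begin{proof}
The class $G^\nu$ is stable under algebraic operations, differentiation, integration, composition and inversion \cite{Kom}. By \eqref{fbp},
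\begin{equation}\label{etaprime}
\eta'(y)=-\frac{e^{f(y)}}{y^2(1+\psi(y))}\neq0 .
\end{equation}
If $\psi\in G^\nu$ near a point, then so are $r,\kappa,f,\eta$ and the inverse function $y(\eta)$. Hence so is $v(\eta)=\hat v(\eta;y(\eta))$. Away from $y=1$ this applies with $\nu=1$, because \eqref{E} is regular there.

Conversely, let $v\in G^\nu$ near $0$. Since $\hat v(\cdot\,;y)$ touches $v$ from above at $\eta(y)$, their derivatives agree there. Thus $\eta+e^f$ equals $pv/v'$, or $1/(\delta v')$ if $p=0$. It follows that $e^f$ and $y=e^f/(\eta+e^f)$ are $G^\nu$ functions of $\eta$. Inverting and using \eqref{etaprime}, we get $\psi\in G^\nu$.

All these operations also preserve the convergence of formal power series, which gives the last statement.
\end{proof}

\section{Proof of Theorem \ref{thm1}: the singular point}
The results of Sections 4.1 and 4.2 are classical in substance; see \cite{MR,Kri}. We prove them in a form that will later give uniform estimates.

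\subsection{Small solutions}
Fix $\varrho=1/20$, so that $|1-\phi'(w)|<1/8$ for $|w|\le\varrho$. We consider holomorphic equations
\begin{equation}\label{gen}
w'=-w+F(\zeta,w),\qquad\text{where } |F_w(\zeta,w)|\le\tfrac14\ \text{ for } |w|\le\varrho .
\end{equation}
A solution is called \textbf{small} if $|w|\le\varrho$. The difference $\Delta$ of two small solutions satisfies
\begin{equation}\label{diff}
\Delta'=(-1+\epsilon(\zeta))\,\Delta,\qquad |\epsilon|\le\tfrac14 .
\end{equation}
Let $\be\in\{-1,e^{3\pi i/4},e^{-3\pi i/4}\}$. Along a ray $\zeta+t\be$, $t\ge0$, a nonzero $\Delta$ grows exponentially. Therefore
\begin{equation}\label{uniq}
\text{there is at most one small solution along any such ray.}
\end{equation}

\begin{lemma}\label{small}
Let $\be$ be as above, and let $\Omega$ be an open set with $\Omega+t\be\subset\Omega$ for $t\ge0$. Let $F$ be as in \eqref{gen} for $\zeta\in\Omega$. Suppose that a positive function $\omega$ on $\Omega$ satisfies
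\[
|F(\zeta,0)|\le\omega(\zeta)\le\varrho/4,\qquad \omega(\zeta+t\be)\le e^{t/5}\omega(\zeta)\quad(t\ge0).
\]
Then \eqref{gen} has a holomorphic solution on $\Omega$ with $|w|\le4\omega$. If $F$ depends holomorphically on a parameter, with the same bounds, then so does $w$.
\end{lemma}

\begin{proof}
For holomorphic $w$ with $|w|\le4\omega$, set
\[
(\mathcal Tw)(\zeta)=-\be\int_0^\infty e^{t\be}\,F\big(\zeta+t\be,\,w(\zeta+t\be)\big)\,dt .
\]
We have $|F(\cdot,w)|\le2\omega$ and $\int_0^\infty e^{-t/\sqrt2+t/5}dt<2$, so $|\mathcal Tw|\le4\omega$. The map $\mathcal T$ contracts the supremum norm by the factor $\sqrt2/4$. Its fixed point solves \eqref{gen}, and is a uniform limit of iterates that are holomorphic in the parameter.
\end{proof}

\subsection{The Stokes constant}
Let $\cF(z,w)$ be holomorphic near $\{0\}\times\{|w|\le\varrho\}$, with $\cF(0,w)=w-\phi(w)$. Consider
\begin{equation}\label{sn}
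w'=-w+\cF(1/\zeta,w),\qquad\text{and put}\quad b=2\cF_z(0,0)+\cF_{zw}(0,0).
\end{equation}
Comparing coefficients shows that \eqref{sn} has exactly one formal solution $\sum_{k\ge1}c_k\zeta^{-k}$. For large $K$, Lemma \ref{small} applies on
\[
\Omega^\pm=\{\Re\zeta<-K\}\cup\{\pm\Im\zeta>K\}\cup\{\Re\zeta\pm\Im\zeta>K\},
\]
with $\be=e^{\pm3\pi i/4}$ and $\omega=C/|\zeta|$. It gives small solutions $w^\pm=O(1/\zeta)$ on $\Omega^\pm$. By \eqref{uniq}, they agree on $\{\Re\zeta<-K\}$.

\begin{proposition}\label{stokes}
There is a constant $\St$, the \textbf{Stokes constant} of \eqref{sn}, with the following properties.
\begin{enumerate}
\item As $\zeta\to\infty$ with $|\arg\zeta|\le\pi/5$,
\[
w^+-w^-=-2\pi i\,\St\,e^{-\zeta}\zeta^b\,(1+O(1/\zeta)).
\]
If $\cF$ depends holomorphically on a parameter, so does $\St$.
\item $c_k/\Gamma(k+b)\to\St$. If $\St=0$, the formal solution converges for large $|\zeta|$, and its sum is $w^\pm$.
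\item Let $w$ solve \eqref{sn} for large positive and large negative $\zeta$, with $w(\pm\infty)=0$. Then $\tilde w(z)=w(1/z)$ is in $G^2$ near $0$, with Taylor series $\sum c_kz^k$. Moreover, the following are equivalent:
\begin{enumerate}
\item $\tilde w\in G^\nu$ near $0$ for some $\nu<2$;
\item $\St=0$, and $w=w^+$ near $+\infty$;
\item $\tilde w$ is analytic near $0$.
\end{enumerate}
\end{enumerate}
\end{proposition}

\begin{proof}
(1) In the sector, Cauchy's estimate gives $(w^\pm)'=O(\zeta^{-2})$. The equation then gives $w^\pm=\cF_z(0,0)/\zeta+O(\zeta^{-2})$. Since $\cF_w(z,w)=\cF_{zw}(0,0)z+2w+O(|z|^2+|w|^2)$, the difference $\Delta=w^+-w^-$ satisfies
\[
\Delta'=\big(-1+b/\zeta+O(\zeta^{-2})\big)\Delta .
\]
Integration gives the formula. The estimates are locally uniform in a parameter, so $\St$ is a locally uniform limit of holomorphic functions.

(2) Let $L=3K$ and $\ell=\{te^{-i\pi/8}:t\ge L\}$. On $\{|\zeta|\ge L\}\setminus\ell$, let $W=w^+$ for $-\pi/8<\arg\zeta\le\pi$, and $W=w^-$ for $-\pi\le\arg\zeta<-\pi/8$. This function is holomorphic and $O(1/\zeta)$, and it jumps by $\Delta$ across $\ell$. By Cauchy's formula,
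\begin{equation}\label{CH}
W(1/z)=h(z)+\frac1{2\pi i}\int_\ell\frac{z}{tz-1}\,\Delta(t)\,dt,
\end{equation}
where $h$, the contribution of the circle, is holomorphic for $|z|<1/L$.

For real $z$ and $t\in\ell$ we have $|tz-1|\ge\sin(\pi/8)$. Hence, for $k\ge1$, the $k$-th derivative in $z$ of the kernel is bounded by $C^{k+1}k!\,|t|^{k-1}$. Since $\Delta$ decays exponentially on $\ell$, the function $w^+(1/z)$ is in $G^2$ on a real neighborhood of $0$. Its Taylor series must be the formal solution. Reading the coefficients from \eqref{CH} and turning $\ell$ to the real axis, we obtain
\[
c_k=\St\int_L^\infty e^{-t}t^{k+b-1}(1+O(1/t))\,dt+O(C^k).
\]
This gives the limit. If $\St=0$, then $\Delta=0$ and $W(1/z)=h(z)$.

(3) By \eqref{uniq}, $w=w^+$ near $-\infty$. Take a large real $\zeta_0$ such that $|w(\zeta_0)|\le\varrho/4$, and let $\Sigma=\{|\arg(\zeta-\zeta_0)|<\pi/4\}\subset\Omega^+$. The map
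\[
g\mapsto e^{\zeta_0-\zeta}w(\zeta_0)+\int_{\zeta_0}^{\zeta}e^{t-\zeta}\,\cF(1/t,g(t))\,dt
\]
is a contraction of the set of holomorphic $g$ on $\Sigma$ with $|g|\le\varrho$, since $\varrho/4+\sqrt2\,\varrho/2<\varrho$. So $w$ extends to a small solution on $\Sigma$. By \eqref{diff}, $|w-w^+|\le Ce^{-c|\zeta|}$ there.

Put $d(z)=(w-w^+)(1/z)$. For small $z>0$, Cauchy's estimate on the disc of radius $z/2$ about $z$ gives
\[
|d^{(k)}(z)|\le C\,k!\,(2/z)^ke^{-c'/z}\le C_1^{k+1}(k!)^2 .
\]
The middle term tends to $0$ as $z\searrow0$, and $d=0$ for $z<0$. Thus $d\in G^2$ and all its derivatives vanish at $0$. This proves the first assertion.

By (2), statement (b) implies (c), and (c) clearly implies (a). Assume (a). Then $|c_k|\le C^{k+1}(k!)^{\nu-1}$, so $\St=0$ by (2). Hence $w^+(1/z)$ is analytic and $d\in G^\nu$. Taylor's formula gives $|d(z)|\le C^{k+1}(k!)^{\nu-1}z^k$ for every $k$. With $k=\lceil1/z\rceil$ this shows that $w-w^+$ decays faster than any exponential as $\zeta\to+\infty$. By \eqref{diff}, it vanishes.
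\end{proof}

\subsection{Proof of Theorem \ref{thm1}}
In the variable $\zeta=Ns$, equation \eqref{E} has the form \eqref{sn}, with
\begin{equation}\label{ourF}
\cF(z,w)=w-\frac{\phi(w)+zH_1(w)+Nz^2H_2(w)}{1-Nz},\qquad b=-N-a .
\end{equation}
This $\cF$ is holomorphic in $N\in\mathbb C$. Its Stokes constant
\begin{equation}\label{Sformula}
\St=\lim_{k\to\infty}\frac{c_k}{\Gamma(k-N-a)}
\end{equation}
is therefore an entire function of $N$, and hence of $\delta$. Since $1/\zeta=(1-y)/N$, parts (1) and (2) follow from Proposition \ref{stokes} and Lemma \ref{transfer}. The same two results give the criterion
\begin{equation}\label{crit}
\Lambda\text{ is exceptional}\iff \St=0\ \text{ and }\ \psi_\Lambda(s)=w^+(Ns)\text{ for large }s>0 .
\end{equation}
At a zero $s>1$ of a real solution of \eqref{E}, the right-hand side equals $-m/s-2R/s^2<0$. So a real solution on an interval in $(1,\infty)$ has at most one zero. By \eqref{crit}, two exceptional spreads would therefore have the same $\us$, and by Proposition \ref{known}(3) they would coincide. This proves (3). \qed

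\section{Main ideas behind the proof of Theorem \ref{thm2}}
This section is heuristic, and nothing in it is used later.

For large $N$, equation \eqref{E} has solutions close to $-(m/s+2R/s^2)/N$. Two of them are distinguished. The first, $\psi^+$, is small at $s=-\infty$ and is continued to $s=+\infty$ through the upper half-plane. The Stokes constant vanishes exactly when it arrives there with real values. The second, $\psi^0$, is small as $s\searrow1$. It is real and negative on $(1,\infty)$, and it corresponds to an investor who never buys.

The approximation fails when $|s|$ is of order $N^{-1/2}$, that is, at complex proportions $y$ of order $\sqrt\delta$. On that scale \eqref{E} has a limit that does not involve $N$ or $m$, and $\psi^+$ and $\psi^0$ become its two solutions $w^+$ and $w^-$. The formal solution of the limiting equation has positive coefficients. So the two solutions differ, and we know the argument of their difference.

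From there the difference evolves essentially as $e^{-Ns}(1-s)^{-N}$. On the half-line $s>1$ it has picked up the factor $e^{i\pi N}$. As $N$ grows, the complex number $\psi^+(s)$ therefore circles around the real number $\psi^0(s)$. It is real twice in each turn, once above $\psi^0$ and once below.

Every $\psi_\Lambda$ starts from $0$, and so lies above $\psi^0$. This explains the parity. When $\psi^+$ is above $\psi^0$ and we follow it to the left, it reaches $0$ roughly where $|e^{s}(1-s)|=1$. In the variable $1-s$, this is the point where Szeg\H o's curve \cite{Sze} meets the negative axis. In the variable $y$ it is $y_0$.

\section{A proof of Theorem \ref{thm2}}
Constants in this section depend only on $p$ and $m$. For real $s>1$, put
\[
\vartheta(s)=s+\log(s-1).
\]

\subsection{The limiting equation}
The equation
\begin{equation}\label{inner}
\frac{dw}{d\tau}=-\phi(w)+\frac{H_2(w)}{2\tau}
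\end{equation}
has the form \eqref{sn}, with $b=\gamma$ by \eqref{ag}. Denote its distinguished solutions by $w^\pm_\infty$ and its Stokes constant by $\St_\infty$.

\begin{lemma}\label{positive}
$\St_\infty>0$ for every $p<1$.
\end{lemma}

\begin{proof}
After multiplication by $1+w$, equation \eqref{inner} reads
\[
w=-w'-\tfrac12(w^2)'+\frac1\tau\Big(R+\frac{3+R}2\,w+\frac{2+q}2\,w^2\Big).
\]
The coefficients of the formal solution therefore satisfy $c_1=R$ and
\[
c_{k+1}=\Big(k+\frac{3+R}2\Big)c_k+\frac{k+2+q}{2}\sum_{i=1}^{k-1}c_ic_{k-i},\qquad k\ge1 .
\]
Since $q>-1$, induction gives $c_k\ge R\,k!$. By Proposition \ref{stokes}(2), the positivity of the $c_k$ gives $\St_\infty\ge0$, and the divergence of the series gives $\St_\infty\ne0$.
\end{proof}

\subsection{Two solutions and their difference}
We allow complex $N$, in order to count zeros later. Put
\[
\Theta(N)=N+a+\gamma-\tfrac12 .
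\]

\begin{proposition}\label{connection}
For large real $n$ and complex $N$ with $|N-n|<1$, equation \eqref{E} has solutions $\psi^0(s;N)$ on $(1,\infty)$ and $\psi^+(s;N)$ on $[5,\infty)$, holomorphic in $N$, with the following properties.
\begin{enumerate}
\item $|\psi^0|\le C/n$, and $\psi^0(s;\overline N)=\overline{\psi^0(s;N)}$.
\item $\psi^+(s;N)=w^+(Ns)$ for large $s$, where $w^+$ belongs to \eqref{ourF}.
\item There is a constant $A>0$ such that, as $n\to\infty$, uniformly in $N$,
\[
\psi^+(5;N)-\psi^0(5;N)=A\,n^\gamma e^{-N\vartheta(5)}\big(e^{i\pi\Theta(N)}+o(1)\big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
We first straighten the equation. On the upper half-plane, take $\arg s\in(0,\pi)$ and $\arg(1-s)\in(-\pi,0)$, and set
\[
T(s)=s+\log(1-s),\qquad T'(s)=\frac{s}{s-1}.
\]
This Schwarz--Christoffel map takes the half-plane conformally onto $\{\Im T>-\pi\}\setminus(-\infty,0]$. The intervals $(-\infty,0)$ and $(0,1)$ go to the upper and lower sides of the slit. On $(1,\infty)$ we have $T=\vartheta(s)-i\pi$.

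We extend the inverse $s(T)$ to $\Im T>-3\pi/2$ by reflection in the line $\Im T=-\pi$. Since $T=-s^2/2+O(s^3)$ near $0$, and $|T|\le|s|^2$ for $|s|\le\frac12$, we have
\begin{equation}\label{sT}
|s|^{-2}\le4+|T|^{-1},\qquad\text{and}\qquad s\sim i\sqrt{2T}\ \text{ as }T\to0 .
\end{equation}
In the variable $\tau=nT$, equation \eqref{E} becomes
\begin{equation}\label{tau}
\frac{d\psi}{d\tau}=-\frac Nn\,\phi(\psi)-B(\tau,\psi),\qquad
B(\tau,w)=\frac{H_1(w)}{ns}+\frac{H_2(w)}{ns^2}.
\end{equation}
By \eqref{sT}, for $|w|\le\varrho$,
\[
|B|+|B_w|+|B_{ww}|\le\omega(\tau):=C\Big(\frac1n+\frac1{|\tau|}\Big).
\]
Fix a large $K$, at least as large as the one needed for \eqref{inner}. For all large $n$, Lemma \ref{small} applies to \eqref{tau} on the two domains
\begin{align*}
D^+&=\{\Re\tau+\Im\tau>K,\ \Im\tau>-\tfrac32\pi n\},&&\text{with }\be=e^{3\pi i/4},\\
D^0&=\{-\tfrac32\pi n<\Im\tau<-K\},&&\text{with }\be=-1 .
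\end{align*}
Indeed, both avoid the slit, and on both $|\nabla\log\omega|\le1/|\tau|\le\sqrt2/K$. We obtain solutions $\psi^+$ on $D^+$ and $\psi^0$ on $D^0$, holomorphic in $N$ and bounded by $4\omega$.

The half-line $s>1$ corresponds to the line $\Im\tau=-\pi n$. This line lies in $D^0$, and its part $s\ge5$ lies in $D^+$. On it $\omega\le C'/n$, and conjugation turns \eqref{tau} into the same equation with $\overline N$. Part (1) follows from \eqref{uniq}. The rest of the proof is divided into three claims.

\medskip\noindent\textbf{Claim 1:} \emph{Part (2) holds.}
Fix $n$ and $N$, and let $\tau\to\infty$ in $D^+\cap\{\Im\tau\ge-\pi n\}$. Points $s$ near $1$ do not belong to this set, so $s\to\infty$ and $ns/\tau\to1$. Also, $-o(1)\le\arg\tau\le3\pi/4$, and $\arg N$ is small. Hence $Ns\in\Omega^+$ for large $|\tau|$, and $w^+(Ns)$ is a small solution of \eqref{tau} there. The ray of direction $e^{3\pi i/4}$ from a far point of the line $\Im\tau=-\pi n$ stays in this region. So \eqref{uniq} gives $\psi^+=w^+(Ns)$ on it.

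\medskip\noindent\textbf{Claim 2:} \emph{As $n\to\infty$, uniformly in $N$ and locally uniformly in $\tau$,}
\[
\psi^+\to w^+_\infty\ \text{ on }\{\Re\tau+\Im\tau>K\},\qquad
\psi^0\to w^-_\infty\ \text{ on }\{\Im\tau<-K\}.
\]
By \eqref{sT}, $\sqrt n\,s\to i\sqrt{2\tau}$ locally uniformly. So $ns^2\to-2\tau$ and $ns\to\infty$, and \eqref{tau} converges to \eqref{inner}. By Montel's theorem, every sequence of pairs $(n,N)$ with $n\to\infty$ has a subsequence along which $\psi^+$ and $\psi^0$ converge. The limits are small solutions of \eqref{inner} on the two half-planes, and \eqref{uniq} identifies them.

\medskip
Let $T_*=\vartheta(5)-i\pi$, and note that $-\pi/5<\arg T_*<0$. For $K\le t\le n$, the point $\tau=tT_*$ lies in $D^+\cap D^0$, and $t=n$ corresponds to $s=5$. Put
\[
\Delta=\psi^+-\psi^0,\qquad E=e^{-NT}\,(\sqrt n\,s)^{2\gamma}\,(1-s)^{-a-2\gamma}.
\]

\noindent\textbf{Claim 3:} \emph{Uniformly in $n$, $N$ and $t_0\in[K,n]$,}
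\[
\frac\Delta E\Big|_{\tau=nT_*}=\frac\Delta E\Big|_{\tau=t_0T_*}\exp\big(O(1/t_0)\big).
\]
On the segment $\omega=O(1/t)$, so $\psi^+$, $\psi^0$, $B$, $B_w$ and $B_{ww}$ are all $O(1/t)$. We have the identity
\[
\phi(\psi^+)-\phi(\psi^0)=(1-\phi(\psi^+))(1-\phi(\psi^0))\,\Delta .
\]
With \eqref{tau}, it gives $d\Delta/d\tau=J\Delta$, where
\[
J=-\frac Nn+\frac Nn\big(\phi(\psi^+)+\phi(\psi^0)\big)-B_w(\tau,0)+O(t^{-2}).
\]
By \eqref{tau} again, each of the two solutions satisfies $\frac Nn\phi(\psi)=-d\psi/d\tau-B(\tau,0)+O(t^{-2})$. Using \eqref{ag}, we get
\[
J=-\frac Nn-\frac{a}{ns}-\frac{2\gamma}{ns^2}-\frac{d}{d\tau}(\psi^++\psi^0)+O(t^{-2}).
\]
Since $ds/d\tau=(s-1)/(ns)$, the first three terms add up to $d\log E/d\tau$. The integral of the other two over $t_0\le t\le n$ is $O(1/t_0)$. This proves the claim.

\medskip
We can now prove (3). Fix $t_0$, put $\tau_0=t_0T_*$, and let $n\to\infty$. Then $E(\tau_0)\to e^{-\tau_0}e^{i\pi\gamma}(2\tau_0)^\gamma$. By Claim 2 and Proposition \ref{stokes}(1),
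\[
\Delta(\tau_0)\to-2\pi i\,\St_\infty\,e^{-\tau_0}\tau_0^\gamma\,(1+O(1/t_0)).
\]
Since $t_0$ can be taken arbitrarily large, Claim 3 gives
\[
\frac\Delta E\Big|_{s=5}\longrightarrow 2^{1-\gamma}\pi\,\St_\infty\,e^{-i\pi(\gamma+1/2)} .
\]
At $s=5$ we have $\arg s=0$ and $\arg(1-s)=-\pi$, so that
\[
E=e^{-N\vartheta(5)}(25n)^\gamma\,4^{-a-2\gamma}\,e^{i\pi(N+a+2\gamma)} .
\]
Multiplying the last two formulas gives (3), with $A=2^{1-\gamma}\,25^\gamma\,4^{-a-2\gamma}\,\pi\,\St_\infty$. This constant is positive by Lemma \ref{positive}.
\end{proof}

\subsection{The zeros of $\St$: proof of part (1)}
Put $\psi^-(s;N)=\overline{\psi^+(s;\overline N)}$ for $s\ge5$. This function solves \eqref{E} and is holomorphic in $N$. By \eqref{uniq}, conjugation of $\zeta$, $w$ and $N$ exchanges $w^+$ and $w^-$, so $\psi^-=w^-(Ns)$ for large $s$. By Proposition \ref{stokes}(1), $\St=0$ if and only if $\psi^+(5;N)=\psi^-(5;N)$. Parts (1) and (3) of Proposition \ref{connection} give
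\[
\psi^+(5;N)-\psi^-(5;N)=2iA\,n^\gamma e^{-N\vartheta(5)}\big(\sin\pi\Theta(N)+o(1)\big).
\]
For a large integer $j$, take $n=n_j$, defined by $\Theta(n_j)=j$. By Rouch\'e's theorem the left-hand side has exactly one zero $N_j$ in the disc $|N-n_j|<3/4$, and $N_j-n_j\to0$. The zero set is invariant under conjugation, so $N_j$ is real.

These discs cover a real half-line. Since $\St$ is entire and not identically zero, it has only finitely many other zeros with $\delta>\delta_*$. Finally, \eqref{ag} and the definitions of $m$ and $N$ give
\[
\Theta=N+(2+q)m+\frac{3R}2=\frac{2\delta}{R\sigma^2}+\frac{4\mu}{\sigma^2}-\frac{3R}2-1 .
\]
So $\Theta(N_j)=j+o(1)$ is exactly \eqref{quant}. \qed

\subsection{The parity rule: proof of part (2)}
Let $N=N_j$ with $j$ large. Both $\psi^+$ and $\psi^0$ are now real, and their difference satisfies
\begin{equation}\label{sign}
\Delta(5)=A\,N^\gamma e^{-N\vartheta(5)}\big((-1)^j+o(1)\big).
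\end{equation}
On $(1,\infty)$ we use $\vartheta\in\mathbb R$ as the variable. By \eqref{E}, a solution $\psi$ bounded by $C/N$, and the difference $\Delta$ of two such solutions, satisfy
\begin{equation}\label{real}
\frac{d\psi}{d\vartheta}=-(N+O(1))\,\psi-\frac ms-\frac{2R}{s^2},\qquad
\frac{d\Delta}{d\vartheta}=-(N+O(1))\,\Delta .
\end{equation}
The function $\psi^0$ is bounded as $\vartheta\to-\infty$, so we may integrate the first equation from $-\infty$. Since $m/s$ decreases in $s$, this gives
\begin{equation}\label{psi0}
-\frac CN\le\psi^0(s)\le-\frac{m}{2Ns},\qquad s>1 .
\end{equation}

\medskip\noindent\emph{Case a): $j$ is odd.}
For any $\Lambda>\Lambda_c$ we have $\psi_\Lambda(\us)=0>\psi^0(\us)$. By \eqref{sign}, $\psi^0(5)>\psi^+(5)$. Solutions do not cross, so $\psi_\Lambda>\psi^0>\psi^+$ for large $s$. By \eqref{crit}, no spread is exceptional.

\medskip\noindent\emph{Case b): $j$ is even.}
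By \eqref{sign} and \eqref{psi0}, $\psi^0(5)<\psi^+(5)<0$. Continue $\psi^+$ to the left, to the largest interval $(\us_j,5]\subset(1,5]$ on which it exists and is negative. There it lies between $\psi^0$ and $0$, so \eqref{real} applies. With \eqref{sign}, it gives
\begin{equation}\label{logD}
\log\Delta(s)=-N\vartheta(s)+O(\log N),\qquad \max(\us_j,\tfrac{11}{10})<s\le5 .
\end{equation}
Now $\vartheta(11/10)<0$, whereas $\Delta\le C/N$. Hence $\us_j>11/10$, and so $\psi^+(\us_j)=0$.

By Proposition \ref{known}(3), there is a spread $\Lambda_j>\Lambda_c$ whose buying boundary is $\uy_j=1-1/\us_j$. The solutions $\psi_{\Lambda_j}$ and $\psi^+$ both vanish at $\us_j$, so they agree on $[\us_j,\infty)$. By \eqref{crit}, $\Lambda_j$ is exceptional. \qed

\subsection{The exceptional no-trade region: proof of part (3)}
Let $j$ be even. By \eqref{psi0}, the number $\Delta(\us_j)=-\psi^0(\us_j)$ lies between two positive constant multiples of $1/N$. So \eqref{logD} gives $\vartheta(\us_j)=O(N^{-1}\log N)$. In terms of $y$,
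\[
\vartheta=\frac1{1-y}-\log\frac{1-y}{y},
\]
which is increasing and vanishes at $y_0$. Hence $\uy_j\to y_0$.

For the other two limits we return to \eqref{fbp} and drop the index $j$. Since $r'\ge0$, we have $(1-y)\psi\le0$, that is, $r\le M$. Thus
\[
0<M(\uy)\le r\le M(\oy)\le M(\pi_M).
\]
It follows that $\oy<2\pi_M$ and $\kappa=\delta/R+O(1)$.

The function $M-r$ is nonnegative and vanishes at both ends. At an interior maximum $r'=M'$, so \eqref{fbp} gives $\psi=O(1/\delta)$ at that point. Therefore
\[
0\le M-r\le C/\delta\qquad\text{on }[\uy,\oy].
\]
At $\oy>1$ we have $r'=0$ and $(M-r)'\le0$, so $\oy\ge\pi_M$. Moreover,
\[
M(\oy)=r(\oy)\ge r(\pi_M)\ge M(\pi_M)-C/\delta .
\]
Hence $\oy\to\pi_M$. Finally, by \eqref{bc} and an integration by parts,
\[
\delta\Lambda=\big(R+O(1/\delta)\big)\int_{\uy}^{\oy}\frac{r'(y)}{y}\,dy
\longrightarrow R\int_{y_0}^{\pi_M}\frac{M'(y)}{y}\,dy
=R^2\sigma^2\Big(\pi_M\log\frac{\pi_M}{y_0}-\pi_M+y_0\Big).
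\]
This completes the proof of Theorem \ref{thm2}. \qed

\end{document}
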